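\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\BB}{\mathbb B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\Sub}{\mathrm{SubOpt}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Rcov}{\mathfrak R_{\mathrm{cov}}}
\newcommand{\Rexp}{\mathfrak R_{\mathrm{exp}}}
\newcommand{\one}{\mathbf 1}
\newcommand{\nrm}[1]{\|#1\|_{L_2}}
\let\hat\widehat
\let\tilde\widetilde
\allowdisplaybreaks

\title{Minimax Rates for Zero-Shot Generalization\\ in Offline Reinforcement Learning with Linear MDPs}
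\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline reinforcement learning from $n$ randomly drawn environments with $K$ logged trajectories each. The learned policy is tested on a fresh environment and compared with the best of $2^m$ policies. For linear MDPs, the known guarantee of pessimistic empirical risk minimization contains a term of order $\sqrt{m/K}$, however large $n$ is. We improve it by using value estimates that are pessimistic only in expectation. For well-explored data the term becomes exponentially small in $K$. Accuracy $\epsilon$ then needs $O(\log(1/\epsilon))$ trajectories per environment instead of $\tilde O(m/\epsilon^2)$, and the logarithm is necessary when $n$ is polynomial in $1/\epsilon$. When the data cover only the best policy, we prove that for fixed dimension, horizon and coverage the minimax gap is
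\[
\Theta\Big(\sqrt{m/n}+1\big/\sqrt{K\min\{K,\log(en/m)\}}\Big).
\]
\end{abstract}

\section{Introduction}

Offline reinforcement learning (RL) learns from logged trajectories, and the logs often come from environments other than the one in which the policy will run. Zero-shot generalization (ZSG) models this situation. The learner receives $K$ trajectories from each of $n$ independently drawn environments. It must return one policy that does well on a new environment, from which it has no data. Standard offline methods perform poorly on this task \citep{mediratta}.

\citet{wang} gave the first guarantees for it. Their main theorem bounds the gap of pessimistic empirical risk minimization (PERM) by two terms. The supervised learning (SL) error decreases with $n$. The RL error is an average of $n$ confidence widths, each computed within one environment, and it does not decrease with $n$. As a result, the theorem certifies accuracy $\epsilon$ only if a typical training environment has enough data to estimate its own value to accuracy $\epsilon$. Yet the objective involves only an average over environments. This leads to the question we study:
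\begin{center}
\emph{How many trajectories does each training environment really have to supply?}
\end{center}

We answer it for linear MDPs, the class on which \citet{wang} instantiate their theorem. Our contributions are the following; Table~\ref{tab} gives the rates.
\begin{itemize}
\item We prove lower bounds on both errors. They show that no number of environments removes the RL error, and that the SL error must depend on the policy class.
\item We give a meta-algorithm, clipped empirical risk minimization (CERM), for general MDPs. Its RL error is the \emph{bias} of the value estimate of the best policy. The noise of the estimates is absorbed into the SL error.
\item For linear MDPs we construct an estimate that pays only for state-action pairs whose uncertainty exceeds a fixed threshold. For well-explored data, this reduces the number of trajectories per environment from $\tilde O(\epsilon^{-2}\log|\Pi|)$ to $O(\log(1/\epsilon))$, where $\Pi$ is the policy class.
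\item Under single-policy coverage we construct a second estimate, which matches our lower bound in $n$, $K$ and $|\Pi|$ simultaneously, logarithms included. For fixed horizon it also has the optimal dependence on dimension and coverage, up to a logarithm.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Expected gaps for linear MDPs of dimension $d$ and horizon $H$, up to constants and truncated at $H$. Here $m=\log_2|\Pi|$ and $K_n=K\min\{K,\log(en/m)\}$; $\kappa$ and $\lambda$ are defined in Section~\ref{sec:prelim}. In the PERM row we restore the factor $H$ that returns in $[0,H]$ require, and the $\kappa$ entry follows from the data-dependent bound of \citet{wang} by Lemma~\ref{lem:inverse}. The last lower bound is for $d=2$.}
\label{tab}
\medskip
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|}
\hline
&\textbf{SL error}&\textbf{RL error, single-policy coverage}&\textbf{RL error, well explored}\\\hline
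PERM&$H\sqrt{m/n}$&$\tilde O\big(dH^{3/2}\sqrt{\kappa m/K}\big)$&$\tilde O\big(dH^2\sqrt{m/(\lambda K)}\big)$\\\hline
CERM&$H\sqrt{m/n}$&$\min\Big\{H^2\sqrt{\frac{d\kappa}{K}},\,dH^{5/2}\sqrt{\frac{\kappa}{K_n}}\Big\}+\frac{dH^4\kappa}{K}$&$dH^2e^{-\lambda\lfloor K/H\rfloor/8}$\\\hline
Lower bound&$H\sqrt{m/n}$&$H\sqrt{\kappa/K_n}$&$He^{-O(\lambda K+\sqrt{\lambda K_n})}$\\\hline
\end{tabular}
\end{table}

\noindent\textbf{Notation}
We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean or operator norm. For $\Sigma\succeq0$, let $\|v\|^2_{\Sigma^{-1}}=v^\top\Sigma^+v$ if $v$ is in the range of $\Sigma$, and $+\infty$ otherwise, where $\Sigma^+$ is the pseudoinverse. The symbols $c_0,C_0$ denote positive universal constants whose values may change. The notation $\tilde O$ hides logarithmic factors.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:lower} states the lower bounds. Section~\ref{sec:meta} presents the meta-algorithm, Section~\ref{sec:linear} applies it to linear MDPs, and Section~\ref{sec:conc} concludes.

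\section{Related works}\label{sec:related}

\noindent\textbf{Offline RL}
In a single environment, subtracting a confidence width from the Bellman backup gives guarantees that need only coverage of the optimal policy \citep{jin21}. \citet{zanette} sharpen the dimension dependence for linear models, and \citet{duan} analyze least-squares policy evaluation. With one environment, noise and bias both enter the error at full size. With many environments, the noise averages out.

\noindent\textbf{Generalization in RL}
\citet{ye} analyze empirical risk minimization over environments with online access. \citet{wang}, the closest work, treat the offline problem, and we keep their objective and their scheme of maximizing an average of per-environment values. We know of no later improvement of their rates. \citet{shi} pool the noise of several offline sources. Their MDPs are tabular, the sources are perturbed independently across stages, and the target is the mean MDP. Here the state space is arbitrary and the stages of an environment may be dependent, so the mean MDP does not determine the objective. Other recent papers study how the structure of pessimism affects generalization \citep{weltevrede}, and online regret with observed contexts \citep{levy}.

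\noindent\textbf{Estimation from many small samples}
Several of our tools come from statistics. In panel data, \citet{graham} average unit-level least-squares fits after trimming ill-conditioned units, and \citet{chernozhukov} debias an average of ridge fits. \citet{lee} bound treatment effects using polynomial weights that are valid in expectation; this is a one-step precursor of our Definition~\ref{def:eval}. The gain of a logarithmic factor from Chebyshev polynomials, and the moment-matching lower bounds that go with it, follow \citet{wu}; see \citet{zeng} for such a lower bound in causal inference. Iterating ridge regression to reduce bias, and accelerating iterations by orthogonal polynomials, are classical \citep{engl}. Our task is to make such corrections pessimistic and stable through $H$ Bellman backups, including for policies that the data do not cover.

\section{Preliminaries}\label{sec:prelim}

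\noindent\textbf{Contextual MDP}
A context $c$, drawn from an unknown distribution, specifies an episodic MDP with horizon $H$, transition kernels $P_{c,h}$ and rewards in $[0,1]$. All contexts share a measurable state space $\cS$, a finite action space $\cA$ and the initial state $x_1$. We write $z=(s,a)$.

\noindent\textbf{Policy and value function}
For a Markov policy $\pi$, let $V^\pi_{c,h}$ and $Q^\pi_{c,h}$ be its value functions in context $c$, and let $\EE_{c,\pi}$ be expectation over its trajectory $z_1,\dots,z_H$. The Bellman operator is $(\BB_{c,h}f)(z)=\EE[r_h+f(s_{h+1})\mid z_h=z]$. Given a policy class $\Pi$, the ZSG gap is defined by
\[
J(\pi)=\EE_cV^\pi_{c,1}(x_1),\qquad \pi^*\in\arg\max_{\pi\in\Pi}J(\pi),\qquad \Sub(\pi)=J(\pi^*)-J(\pi).
\]
We take $\Pi$ finite; Remark~\ref{rem:cover} treats infinite classes.

\noindent\textbf{Data collection}
Contexts $c_1,\dots,c_n$ are drawn independently. The dataset $\cD_i$ consists of $K$ independent trajectories of a Markov behavior policy in context $c_i$. The behavior policy is unknown and may depend on the environment, so we regard it as part of the context. The learner sees only $\cD_1,\dots,\cD_n$. This is the data model under which \citet{wang} derive explicit rates. Their general theorem also permits adaptively collected trajectories, which we do not treat.

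\noindent\textbf{Linear MDPs and coverage}
Sections~\ref{sec:lower} and~\ref{sec:linear} use the following model \citep{jin20}.

\begin{assumption}\label{as:lin}
There is a known map $\phi:\cS\times\cA\to\mathbb R^d$ with $\|\phi\|\le1$ such that, for all $c$ and $h$, the mean reward is $\phi(z)^\top\theta_{c,h}$ and $P_{c,h}(\cdot\mid z)=\phi(z)^\top\mu_{c,h}(\cdot)$. Here $\|\theta_{c,h}\|^2\le d$, and $\mu_{c,h}$ is a vector of signed measures with $\sum_j|\mu^{(j)}_{c,h}|(\cS)^2\le d$.
\end{assumption}

The normalization of $\mu_{c,h}$ is implied by the one in \citet{wang}. Let $\Sigma_{c,h}$ be the mean of $\phi(z_h)\phi(z_h)^\top$ under the behavior policy in context $c$. We say that the data have \emph{single-policy coverage $\kappa$} if
\begin{equation}\label{eq:kappa}
\sum_{h=1}^H\EE_c\EE_{c,\pi^*}\|\phi(z_h)\|^2_{\Sigma_{c,h}^{-1}}\le\kappa .
\end{equation}
They are \emph{$\lambda$-well explored} if $\Sigma_{c,h}\succeq\lambda I$ for all $c$ and $h$. The latter is the condition of \citet{wang}, whose constant is $\lambda d$.

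\section{Limits of offline RL with few trajectories per environment}\label{sec:lower}

Let $\Rcov(\kappa)$ be the minimax value of $\EE\,\Sub$ over linear instances satisfying \eqref{eq:kappa}, for the worst choice of the known objects $(\cS,\cA,\phi,\Pi)$ with $|\Pi|\le2^m$. The learner may output any Markov policy. Define $\Rexp(\lambda)$ in the same way for $\lambda$-well explored data. Put
\[
K_n=K\min\{K,\log(en/m)\}.
\]

\begin{theorem}\label{thm:lower}
Let $H\ge3$, $K\ge1$ and $1\le m\le n$ be integers.

\noindent(i) For $d\ge2$ and $\kappa\ge8H$, with $L_*=\min\{K,\log(edn/m)\}$,
\[
\Rcov(\kappa)\ge c_0H\min\Bigg\{1,\ \sqrt{\frac mn}+\sqrt{\frac{\kappa\min\{d,K/L_*\}}{KL_*}}\Bigg\}.
\]
(ii) For $d=2$ and $0<\lambda\le1/32$,
\[
\Rexp(\lambda)\ge c_0H\Big(\sqrt{m/n}+e^{-C_0(\lambda K+\sqrt{\lambda K_n})}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

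In the hard instances, the value of an action depends on feature directions that the behavior policy rarely tries. How rarely a direction is tried is correlated with its outcome. We choose the correlation so that an environment reveals nothing about the best action unless it has unusually many opportunities to try one direction.

\begin{remark}\label{rem:pppo}
\citet{wang} state a bound for a second algorithm, PPPO, with SL error $O(H\sqrt{\log|\cA|/n})$, and ask whether it can be unified with the PERM bound. No algorithm satisfies the stated PPPO bound; Appendix~\ref{app:lower} gives a counterexample. Their proof telescopes KL divergences that are averaged over different state distributions in different environments. We therefore compare with PERM.
\end{remark}

\section{Zero-shot generalization from pessimism in the mean}\label{sec:meta}

This section makes no structural assumption on the MDPs.

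\subsection{Mean-pessimistic policy evaluation}

\begin{definition}\label{def:eval}
An \emph{evaluator} maps a policy $\pi$ and the dataset $\cD$ of one environment to a real number $Y^\pi(\cD)$. Let $\Bias(\pi)=J(\pi)-\EE Y^\pi$, where the expectation is over the context and its data. The evaluator is \emph{mean-pessimistic with constant $M\ge0$} if, for every $\pi\in\Pi$,
\[
\Bias(\pi)\ge0\qquad\text{and}\qquad\EE[(Y^\pi)^2]\le3H^2+M\,\Bias(\pi).
\]
\end{definition}

An individual estimate may be far above the true value. The second condition allows a policy to have a very noisy estimate only if its value is also underestimated on average.

\subsection{Clipped empirical risk minimization}

\begin{algo}[CERM]\label{alg:cerm}
Given an evaluator with constant $M$ and $\delta\in(0,1)$, set $\ell=\log(2|\Pi|/\delta)$ and $T=\max\{M,H\sqrt{n/\ell}\}$. Return
\[
\hat\pi\in\arg\max_{\pi\in\Pi}\hat J(\pi),\qquad \hat J(\pi)=\frac1n\sum_{i=1}^n\max\big\{-T,\min\{T,Y^\pi(\cD_i)\}\big\}.
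\]
\end{algo}

\begin{theorem}\label{thm:meta}
If the evaluator is mean-pessimistic with constant $M$, then with probability at least $1-\delta$,
\[
\Sub(\hat\pi)\le\underbrace{8H\sqrt{\ell/n}+2M\ell/n}_{\text{SL error}}+\underbrace{2\,\Bias(\pi^*)}_{\text{RL error}}.
\]
For $\delta=1/e$, the right side also bounds $\EE\,\Sub(\hat\pi)$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:meta}.\end{proof}

\begin{remark}\label{rem:ppe}
Theorem~\ref{thm:meta} applies to the pessimistic policy evaluation (PPE) routine of \citet{wang}, with any oracle. PPE returns $\hat V^\pi\in[0,H]$. If its $H$ oracle calls succeed, with uncertainty quantifiers $\Gamma_h$, then $0\le V^\pi_{c,1}(x_1)-\hat V^\pi\le2\sum_h\EE_{c,\pi}\Gamma_h(z_h)$ \citep[Appendix B.1]{wang}. Give each call failure probability $1/(Hn)$. Then $Y^\pi=\hat V^\pi-H/n$ is mean-pessimistic with $M=0$, and
\[
\Bias(\pi^*)\le2\sum_h\EE\,\EE_{c,\pi^*}\Gamma_h(z_h)+2H/n.
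\]
This recovers the PERM bound with the RL error in expectation, and the confidence level of $\Gamma_h$ no longer depends on $|\Pi|$.
\end{remark}

\section{Optimal generalization for offline linear MDPs}\label{sec:linear}

We now impose Assumption~\ref{as:lin} and describe two evaluators, each acting on one dataset. Both split the trajectories into $H$ groups of size $k=\lfloor K/H\rfloor$. At stage $h$ they use only the stage-$h$ transitions $(z_t,r_t,s'_t)_{t\le k}$ of group $h$; we write $\phi_t=\phi(z_t)$. Both start from $\hat V_{H+1}=0$, construct $\hat Q_h$ for $h=H,\dots,1$, and set
\[
\hat V_h(s)=\sum_a\pi_h(a\mid s)\hat Q_h(s,a),\qquad Y^\pi=\hat V_1(x_1).
\]
The regression targets at stage $h$ are $y_t=r_t+\hat V_{h+1}(s'_t)$. We do not truncate $\hat Q_h$ to $[0,H]$, because truncation would turn noise into bias.

\subsection{Thresholded least squares}

\begin{algo}[Thresholded least-squares evaluation]\label{alg:tls}
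At stage $h$, let $\Lambda_h=\sum_t\phi_t\phi_t^\top$ and
\[
g_h(z)=\one\big\{\|\phi(z)\|^2_{\Lambda_h^{-1}}\le1/H\big\},\qquad \hat Q_h(z)=g_h(z)\,\phi(z)^\top\Lambda_h^+\sum_t\phi_ty_t .
\]
\end{algo}

\begin{theorem}\label{thm:tls}
Algorithm~\ref{alg:tls} is mean-pessimistic with $M=0$. With this evaluator, CERM satisfies, with probability at least $1-\delta$,
\[
\Sub(\hat\pi)\le8H\sqrt{\ell/n}+2H\cdot\PP\Big(\max_{h\in[H]}\|\phi(z_h)\|^2_{\Lambda_h^{-1}}>1/H\Big).
\]
The probability on the right is over a context, its dataset, and an independent trajectory of $\pi^*$ in that context.
\end{theorem}
\begin{proof}See Appendix~\ref{app:tls}.\end{proof}

PERM pays in proportion to the uncertainty of every pair that $\pi^*$ visits. Here a pair costs nothing once its uncertainty is below a threshold that does not depend on the target accuracy.

\begin{corollary}\label{cor:exp}
Suppose that the data are $\lambda$-well explored. More generally, suppose that for all $c,h$ the nonzero eigenvalues of $\Sigma_{c,h}$ are at least $\lambda$, and that under $\pi^*$ the feature $\phi(z_h)$ lies in the range of $\Sigma_{c,h}$ almost surely. If $k\ge2H/\lambda$, then with probability at least $1-\delta$,
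\[
\Sub(\hat\pi)\le8H\sqrt{\ell/n}+2dH^2e^{-\lambda k/8}.
\]
\end{corollary}

Thus a gap of $\epsilon\le H$ is reached with
\[
n=O\big(H^2\ell/\epsilon^2\big),\qquad K=O\big(H\lambda^{-1}(H+\log(dH/\epsilon))\big).
\]
The corresponding requirement of \citet{wang} is $K=\tilde O(d^2H^4\ell/(\lambda\epsilon^2))$. By Theorem~\ref{thm:lower}(ii), our $n$ is optimal for constant $\delta$. The same theorem shows that $K=\Omega(\lambda^{-1}\log(H/\epsilon))$ is necessary for small $\epsilon/H$ whenever $n$ is polynomial in $H/\epsilon$.

\subsection{Extrapolated ridge regression}

Under \eqref{eq:kappa} alone, the features of $\pi^*$ may leave the span of the data in most environments. Theorem~\ref{thm:tls} is then uninformative. Our second evaluator runs ridge regression, cancels most of its bias by a polynomial correction, and subtracts an unbiased estimate of an upper bound on the bias that remains.

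Assume $K\ge4H$ and $n\ge\ell$. Let $B=H\sqrt d$ and
\[
L=\min\Big\{\Big\lfloor\frac k4\Big\rfloor,\ 1+\Big\lfloor\frac{\log(n/\ell)}{32H}\Big\rfloor\Big\},\qquad
R(x)=\frac{x\,\mathsf U_{L-1}(\sqrt x)^2}{L^2}=\sum_{j=1}^L\alpha_jx^j,
\]
where $\mathsf U_{L-1}(\cos\vartheta)=\sin(L\vartheta)/\sin\vartheta$ is the Chebyshev polynomial of the second kind.

\begin{algo}[Extrapolated ridge evaluation, with parameter $0<\eta\le1/4$]\label{alg:ere}
At stage $h$:
\begin{enumerate}
\item Form a pilot block, numbered $0$, of $\lceil k/2\rceil$ transitions. From the others form disjoint blocks $1,\dots,2L$ of $b=\lfloor k/(4L)\rfloor$ transitions each. For each block $j$, let
\[
A_j=\Big(I+\sum_{t\in\text{block }j}\phi_t\phi_t^\top\Big)^{-1},\qquad\hat w_j=A_j\sum_{t\in\text{block }j}\phi_ty_t .
\]
\item Write $A_{i:j}=A_iA_{i+1}\cdots A_j$, with $A_{1:0}=I$. Compute
\[
\hat w=\hat w_0+A_0\sum_{j=1}^L\alpha_j\sum_{i=1}^jA_{1:i-1}\hat w_i,\qquad
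\hat R=\sum_{j=1}^L\alpha_jA_{1:j},\qquad \hat R'=\sum_{j=1}^L\alpha_jA_{L+1:L+j}.
\]
\item For a pair $z$ with $\phi=\phi(z)$, compute
\[
u=B^2\phi^\top A_0\phi,\quad \zeta=\eta+16u,\quad\hat\omega=B^2\langle\hat RA_0\phi,\hat R'A_0\phi\rangle,\quad\hat\Gamma=\zeta+\frac{\hat\omega+u/L}{\zeta}.
\]
\item Set $g_h(z)=\one\{\zeta\le1/2\}$ and $\hat Q_h(z)=g_h(z)\,(\phi^\top\hat w-\hat\Gamma)$.
\end{enumerate}
\end{algo}

The guarantee needs no coverage assumption. It is stated in terms of
\[
\rho(N)=\sum_{h=1}^H\EE_c\EE_{c,\pi^*}\big[\phi(z_h)^\top(I+N\Sigma_{c,h})^{-1}\phi(z_h)\big],
\]
the population version of the squared ridge uncertainty along $\pi^*$ at sample size $N$.

\begin{theorem}\label{thm:ere}
Algorithm~\ref{alg:ere} is mean-pessimistic with $M=484H\sqrt{n/\ell}$. With this evaluator, CERM satisfies, with probability at least $1-\delta$,
\[
\Sub(\hat\pi)\le C_0\Big(H\sqrt{\ell/n}+H\eta+\frac{dH^2}{\eta}\min\{\rho(k),d\rho(kL)\}+dH^3\rho(k)\Big).
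\]
In particular, under \eqref{eq:kappa}, the choice $\eta=\min\{1/4,\sqrt{dH\kappa\min\{d,L\}/(kL)}\}$ gives
\begin{equation}\label{eq:main}
\Sub(\hat\pi)\le C_0\Bigg(H\sqrt{\frac\ell n}+\sqrt{\frac{dH^3\kappa\min\{d,L\}}{kL}}+\frac{dH^3\kappa}{k}\Bigg).
\end{equation}
For $\delta=1/e$, both bounds also hold in expectation.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ere}.\end{proof}

\begin{corollary}[Minimax rate]\label{cor:minimax}
Let $d\ge2$, $H\ge3$ and $\kappa\ge8H$. For all $K\ge1$ and $1\le m\le n$,
\[
\Rcov(\kappa)=\Theta\Bigg(\sqrt{\frac mn}+\frac1{\sqrt{K\min\{K,\log(en/m)\}}}\Bigg),
\]
with constants depending only on $d,H,\kappa$. Moreover, $\Rcov(\kappa)$ equals $\min\{1,\sqrt{m/n}+\sqrt{d\kappa/K}\}$ up to a factor $\log(edn/m)$ and constants depending only on $H$.
\end{corollary}

So the other environments multiply the effective sample size of each one by $\log(en/m)$, until the RL error reaches a floor of order $1/K$. The polynomial factor $\sqrt{m}$ in the RL error of PERM is unnecessary, and the right dependence on dimension is $\sqrt d$ rather than $d$.

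\begin{remark}[Adaptation]
CERM can maximize over pairs of a policy and an evaluator from a finite list. The proof of Theorem~\ref{thm:meta} is unchanged, with $|\Pi|$ multiplied by the length of the list, the largest $M$, and the smallest $\Bias(\pi^*)$. Take the list consisting of PPE, Algorithm~\ref{alg:tls}, and Algorithm~\ref{alg:ere} for dyadic $\eta\in[1/(4n),1/4]$. One algorithm then attains all our upper bounds up to constants, without knowing $\kappa$ or $\lambda$. The cost is an additive $O(\log\log n)$ in $\ell$.
\end{remark}

\begin{remark}[Infinite classes]\label{rem:cover}
Run CERM on a $1/(Hn)$-net of $\Pi$ in the metric $\sup_{s,h}\|\pi_h(\cdot|s)-\pi'_h(\cdot|s)\|_1$ used by \citet{wang}. In every context, the trajectory laws of $\pi^*$ and of its nearest net point are within total variation $1/(2n)$. The proof of Theorem~\ref{thm:meta} works for any comparator in the net. The bias bounds \eqref{eq:tlsbias} and \eqref{eq:sandwich} below are expectations of functions of the trajectory that take values in $[0,2H]$ and do not depend on $\pi$. Hence Theorems~\ref{thm:tls} and~\ref{thm:ere} hold with $|\Pi|$ replaced by the covering number, at an additive cost $O(H/n)$.
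\end{remark}

\section{Conclusion and Future Work}\label{sec:conc}

For zero-shot generalization, each environment needs enough data to control the bias of a value estimate, and the number of environments controls the noise. In linear MDPs this gives logarithmic per-environment sample size for well-explored data, and the exact minimax rate in $n$, $K$ and $|\Pi|$ under single-policy coverage. Our RL errors do not match the lower bounds in their dependence on $H$, partly because we split the data across stages. Like PERM, CERM requires a maximization over $\Pi$, and we make no claim about its computational cost. Extending the rates to adaptively collected data is also open.

\appendix
\begin{center}\LARGE\textbf{Appendix}\end{center}

The proofs are arranged as follows.
\begin{itemize}
\item Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and the claim in Remark~\ref{rem:pppo}.
\item Appendix~\ref{app:meta} proves Theorem~\ref{thm:meta}.
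\item Appendix~\ref{app:linear} proves Theorems~\ref{thm:tls} and~\ref{thm:ere} and their corollaries.
\end{itemize}

\section{Results in Section~\ref{sec:lower}}\label{app:lower}

\subsection{A family of instances}

The parameters are an integer $1\le D\le d-1$, numbers $\gamma\in(0,1]$ and $0<p_{\min}\le\Delta\le1/(2D)$, and two laws $\mathsf Q_+,\mathsf Q_-$ of a pair $(p,\sigma)\in[p_{\min},\Delta]\times\{\pm1\}$. We require $\EE_{\mathsf Q_\pm}\sigma=\pm\beta$ for some $\beta>0$.

The states are $x_1$, the elements of $[m]$, and two states called good and bad. The actions are $0,1,\dots,D$ and $\star$. Let $e_0,\dots,e_D$ be distinct coordinate vectors of $\mathbb R^d$. At $x_1$ and at states in $[m]$, action $j$ has feature $e_j$, and action $\star$ has feature
\[
(1-\gamma)e_0+\frac\gamma D\sum_{j=1}^De_j .
\]
All actions have feature $e_0$ at the good state and $e_1$ at the bad state. Every feature is a probability vector. Assigning a reward in $[0,1]$ and a next-state law to each $e_j$ therefore defines an MDP satisfying Assumption~\ref{as:lin}.

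A context consists of $x\in[m]$ and pairs $(p_j,\sigma_j)_{j\in[D]}$. Its MDP and behavior policy are as follows.
\begin{itemize}
\item At stage 1, the reward is $0$ and every $e_j$ leads to $x$. The behavior policy is uniform on $\{0,1\}$.
\item At stage 2, the reward is $0$ and $e_0$ leads to good or bad with equal probability. For $j\ge1$, $e_j$ leads to good if $\sigma_j=1$ and to bad otherwise. The behavior policy plays each $j\in[D]$ with probability $p_j$, and otherwise plays $0$.
\item At later stages, $e_0$ pays $1$ and leads to good, while the other $e_j$ pay $0$ and lead to bad. The behavior policy plays $0$.
\end{itemize}
The class $\Pi$ consists of the $2^m$ policies that choose $0$ or $\star$ at each state of $[m]$ at stage 2, and play $0$ elsewhere. In the instance indexed by $v\in\{\pm1\}^m$, the state $x$ is uniform, and given $x$ the pairs are independent with law $\mathsf Q_{v_x}$.

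All covariance matrices are diagonal. Their $e_0$ entry is at least $1/2$ at stages 1 and 2, and their $e_0$ and $e_1$ entries are at least $1/4$ afterwards. Thus, for every policy in $\Pi$, the left side of \eqref{eq:kappa} is at most
\begin{equation}\label{eq:cov}
4H+\gamma^2/(Dp_{\min}).
\end{equation}
If $d=2$, the data are $\min\{p_{\min},1/4\}$-well explored.

For any Markov policy $\pi$, let $q_x=\sum_{j\in[D]}\pi_2(j\mid x)+\gamma\pi_2(\star\mid x)\in[0,1]$. Then
\begin{equation}\label{eq:gapformula}
J(\pi)=(H-2)\Big(\frac12+\frac\beta{2m}\sum_xv_xq_x\Big),\qquad
\Sub(\pi)=\frac{(H-2)\beta}{2m}\sum_x\big(\gamma\one\{v_x=1\}-v_xq_x\big).
\end{equation}
Let $\tau$ bound the total variation distance between the laws of $(\cD_1,\dots,\cD_n)$ for any two vectors $v$ differing in one coordinate. For uniform $v$, the output of any learner has $\EE[v_xq_x]\le\tau/2$. Hence some $v$ satisfies
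\begin{equation}\label{eq:assouad}
\EE\,\Sub\ge(H-2)\beta(\gamma-\tau)/4 .
\end{equation}

\subsection{Moment matching}

\begin{lemma}\label{lem:match}
Let $L\in[K]$, $a\in(0,1/4]$ and $\Delta=L/(8K)$, and suppose $D\Delta\le1/2$. There are laws $\mathsf Q_\pm$ for which one can take
\[
p_{\min}=a\Delta,\qquad\beta\ge e^{-3L\sqrt a},\qquad\tau=\frac{nD}{m}e^{-L}\,\one\{L<K\}.
\]
\end{lemma}

\begin{proof}
Rescale the Chebyshev polynomial $\mathsf T_L$ of the first kind to $[a\Delta,\Delta]$, and let $p^{(0)}<\dots<p^{(L)}$ be the points where it equals $\pm1$. Let $\nu_i$ be the value at $0$ of the $i$-th Lagrange basis polynomial for these points. Then
\begin{equation}\label{eq:lagrange}
\sum_i\nu_if(p^{(i)})=f(0)\quad\text{for every polynomial $f$ of degree at most $L$.}
\end{equation}
The signs of the $\nu_i$ alternate, as do the values of the rescaled $\mathsf T_L$. Applying \eqref{eq:lagrange} to that polynomial gives
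\[
\sum_i|\nu_i|=\mathsf T_L\Big(\frac{1+a}{1-a}\Big)\le\Big(\frac{1+\sqrt a}{1-\sqrt a}\Big)^L\le e^{3L\sqrt a}.
\]
Set $\beta=1/\sum_i|\nu_i|$, and let $\mathsf Q_\pm$ put mass $\beta|\nu_i|$ on $(p^{(i)},\pm\operatorname{sign}\nu_i)$. Since $\sum_i\nu_i=1$, we have $\EE_{\mathsf Q_\pm}\sigma=\pm\beta$.

Generate the stage-2 action in two steps. First draw a label, equal to each $j\in[D]$ with probability $\Delta$ and to $0$ otherwise. On label $j\ge1$, play $j$ with probability $p_j/\Delta$; in all other cases play $0$. Revealing the labels to the learner can only increase total variation. The joint law of $x$ and the labels does not depend on $v$. Given them, the observations attached to different labels are independent.

Suppose label $j\ge1$ occurs $N\le L$ times. The probability that action $j$ is never played depends only on the law of $p_j$, which is the same under $\mathsf Q_+$ and $\mathsf Q_-$. Consider instead a particular pattern with $r\ge1$ plays, together with the value of $\sigma_j$ that they reveal. Its probabilities under the two laws differ by
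\[
\pm\beta\sum_i\nu_i(p^{(i)}/\Delta)^r(1-p^{(i)}/\Delta)^{N-r},
\]
which is zero by \eqref{eq:lagrange}. So changing $v_x$ affects the conditional law of a dataset only if its stage-2 state is $x$ and some label $j\ge1$ occurs more than $L$ times. This is impossible if $L=K$. Otherwise it has probability at most
\[
\frac Dm\binom KL\Delta^L\le\frac Dm\Big(\frac e8\Big)^L\le\frac Dme^{-L}.
\]
Summing over the $n$ datasets proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

It suffices to prove the lower bound for each summand separately.

\emph{The SL term.} Take $D=\gamma=1$ and $p=p_{\min}=\Delta=1/2$. Let $\sigma$ have mean $\pm\beta$, where $\beta=\frac14\sqrt{m/n}$. These instances belong to both classes in the theorem. For neighboring $v$, the KL divergence between the laws of the $n$ contexts is
\[
\frac nm\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{4n\beta^2}m=\frac14.
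\]
Data processing and Pinsker's inequality allow $\tau=1/2$. Then \eqref{eq:assouad} gives $c_0H\sqrt{m/n}$.

\emph{The RL term in (i).} Apply Lemma~\ref{lem:match} with
\[
L=\min\{K,\lceil2\log(edn/m)\rceil\},\qquad a=\frac1{4L^2},\qquad D=\min\{d-1,\lfloor4K/L\rfloor\}.
\]
Then $L\le3L_*$, $D\ge\frac12\min\{d,K/L\}$, $p_{\min}=1/(32KL)$, $\beta\ge e^{-3/2}$ and $\tau\le m/(e^2n)$. Choose $\gamma=\min\{1,\sqrt{\kappa Dp_{\min}/2}\}$, so that \eqref{eq:cov} is at most $\kappa$. If $\gamma\ge\sqrt{m/n}$, then $\tau\le\gamma/2$, and \eqref{eq:assouad} gives $\Rcov(\kappa)\ge c_0H\gamma$. If $\gamma<\sqrt{m/n}$, the SL term gives the same conclusion. Substituting the value of $\gamma$ proves (i).

\emph{The RL term in (ii).} Take $D=\gamma=1$ and
\[
L=\min\big\{K,\lceil\max\{32\lambda K,\log(en/m)\}\rceil\big\},\qquad a=8\lambda K/L.
\]
Since $\lambda\le1/32$, we have $L\ge32\lambda K$ and so $a\le1/4$. Lemma~\ref{lem:match} gives $p_{\min}=\lambda$, $\tau\le1/e$ and $\beta\ge\exp(-3\sqrt{8\lambda KL})$. Finally $KL\le64\lambda K^2+2K_n$, so \eqref{eq:assouad} proves (ii). \qed

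\subsection{The counterexample in Remark~\ref{rem:pppo}}

The PPPO bound asserts that, with probability at least $2/3$, the gap to the best Markov policy is at most $10H\sqrt{\log|\cA|/n}$ plus ten times the averaged uncertainty along $\pi^*$.

Take $H=3$, $D=\gamma=\beta=1$ and $p=\Delta=1/2$. Delete $\star$, which now duplicates action $1$. Formula \eqref{eq:gapformula} gives the gap to the best Markov policy, and its summands lie in $[0,1]$. Let $v$ be uniform, and condition on the data and the output. The summands of the unseen states, of which there are at least $m-n$, are independent with mean $1/2$. By Hoeffding's inequality, if $m$ is large in terms of $n$, then for every $K$ and every learner some $v$ has $\Sub\ge1/5$ with probability at least $0.9$.

Fix $n$ with $30\sqrt{\log2/n}<1/10$, and then fix such an $m$. In each context, every pair that $\pi^*$ visits has behavior probability at least $1/4$. The usual count-based uncertainty quantifier therefore tends to zero in probability as $K\to\infty$. The asserted bound eventually falls below $1/5$, a contradiction.

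\section{Proof of Theorem~\ref{thm:meta}}\label{app:meta}

We use the exponential-moment argument of \citet{catoni}. Let $\psi(x)=\max\{-1,\min\{1,x\}\}$. For every real $x$ we have $e^{\psi(x)}\le1+x+x^2$. This is standard for $|x|\le1$. For $x>1$ the right side exceeds $3$, and for $x<-1$ it exceeds $1$. Since $\psi$ is odd and the datasets are i.i.d.,
\[
\EE e^{\pm n\hat J(\pi)/T}\le\exp\Big(\pm\frac{n\EE Y^\pi}T+\frac{n\EE(Y^\pi)^2}{T^2}\Big).
\]
Apply Markov's inequality and a union bound, and use $T\ge M$. For any $\delta'\in(0,1)$, with probability at least $1-\delta'$, every $\pi\in\Pi$ satisfies
\[
|\hat J(\pi)-\EE Y^\pi|\le\Bias(\pi)+\varepsilon,\qquad\varepsilon=\frac{3H^2}T+\frac Tn\log\frac{2|\Pi|}{\delta'}.
\]
Equivalently, $J(\pi)-2\Bias(\pi)-\varepsilon\le\hat J(\pi)\le J(\pi)+\varepsilon$. Because $\hat J(\hat\pi)\ge\hat J(\pi^*)$, it follows that $\Sub(\hat\pi)\le2\Bias(\pi^*)+2\varepsilon$. For $\delta'=\delta$ we have $\varepsilon\le4H\sqrt{\ell/n}+M\ell/n$, which is the first claim. Integrating the tail bound over $\delta'$ replaces $\log(1/\delta')$ by $1$, which is the second. \qed

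\section{Results in Section~\ref{sec:linear}}\label{app:linear}

We fix a context and omit it from the notation until we average over it. For bounded $f$, Assumption~\ref{as:lin} gives
\[
\BB_hf=\phi^\top w_h(f),\qquad w_h(f)=\theta_h+\int f\,d\mu_h,\qquad\|w_h(f)\|\le\sqrt d\,(1+\|f\|_\infty).
\]
The \emph{design} of a set of transitions is its list of pairs $z_t$. Data used at different stages are independent, and they remain so after conditioning on any fixed part of the designs. Under the conditioning specified in each proof, we write $\nrm X=(\EE\|X\|^2)^{1/2}$, and $\tilde V_h,\tilde Q_h$ for the means of $\hat V_h,\hat Q_h$. Along a trajectory of $\pi$, let $\chi_h=\prod_{j\le h}g_j(z_j)$, with $\chi_0=1$.

Put $S_h=1+\sup_s\nrm{\hat V_h(s)}$. Minkowski's integral inequality gives
\begin{equation}\label{eq:mink}
\nrm{\BB_h\hat V_{h+1}(z)}\le1+\int\nrm{\hat V_{h+1}(s')}P_h(ds'\mid z)\le S_{h+1},\qquad\nrm{w_h(\hat V_{h+1})}\le\sqrt d\,S_{h+1}.
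\end{equation}
Let $\varepsilon_t=y_t-\phi_t^\top w_h(\hat V_{h+1})$. Given $\hat V_{h+1}$ and the stage-$h$ design, the $\varepsilon_t$ are independent and centered. As $\hat V_{h+1}$ is independent of the stage-$h$ data, $\EE[\varepsilon_t^2\mid\text{design}]\le\EE[y_t^2\mid\text{design}]\le S_{h+1}^2$. So for scalars or vectors $a_t$ determined by that design,
\begin{equation}\label{eq:noise}
\Big\|\sum_ta_t\varepsilon_t\Big\|_{L_2}^2\le S_{h+1}^2\,\EE\sum_t\|a_t\|^2 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:tls} and Corollary~\ref{cor:exp}}\label{app:tls}

Condition on all designs, which fixes the functions $g_h$. Suppose $g_h(z)=1$, and let $a_t=\phi(z)^\top\Lambda_h^+\phi_t$. Then $\sum_ta_t\phi_t=\phi(z)$ and $\sum_ta_t^2\le1/H$. Hence
\[
\hat Q_h(z)=\BB_h\hat V_{h+1}(z)+\sum_ta_t\varepsilon_t .
\]
Taking means gives $\tilde Q_h=g_h\BB_h\tilde V_{h+1}$, so $\tilde V_1(x_1)=\EE_\pi\sum_h\chi_hr_h$. As rewards lie in $[0,1]$,
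\begin{equation}\label{eq:tlsbias}
0\le V_1^\pi(x_1)-\tilde V_1(x_1)\le H\,\EE_\pi[1-\chi_H].
\end{equation}
The two terms of $\hat Q_h(z)$ are orthogonal in $L_2$. By \eqref{eq:mink} and \eqref{eq:noise}, $S_h-1\le(1+1/H)^{1/2}S_{h+1}$. Since $S_{H+1}=1$,
\[
\nrm{Y^\pi}\le S_1-1\le H(1+1/H)^{H/2}\le\sqrt e\,H.
\]
Averaging over designs and contexts verifies Definition~\ref{def:eval} with $M=0$. Theorem~\ref{thm:meta} and \eqref{eq:tlsbias} now give Theorem~\ref{thm:tls}.

For the corollary we use the matrix Chernoff bound \citep{tropp}. It states that if independent positive semidefinite matrices of dimension at most $d$ have norm at most $1$, and the mean of their sum is at least $\mu I$, then the sum is at least $(\mu/2)I$ with probability at least $1-de^{-\mu/8}$. Apply it on the range of $\Sigma_h$, with $\mu=\lambda k$. With probability at least $1-dHe^{-\lambda k/8}$, for all $h$, every $\phi$ in that range with $\|\phi\|\le1$ has $\|\phi\|^2_{\Lambda_h^{-1}}\le2/(\lambda k)\le1/H$. Insert this in Theorem~\ref{thm:tls}. \qed

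\subsection{Proof of Theorem~\ref{thm:ere}}\label{app:ere}

We need three lemmas. Let $G=6^{L-1}$.

\begin{lemma}\label{lem:poly}
We have $\sum_j\alpha_j=1$ and $\sum_jj|\alpha_j|\le G$. For $x\in[0,1)$,
\[
0\le R(x)\le\min\Big\{1,\frac{x}{L^2(1-x)}\Big\}.
\]
\end{lemma}
\begin{proof}
We have $R(\cos^2\vartheta)=\cos^2\vartheta\,\sin^2(L\vartheta)/(L\sin\vartheta)^2$. This gives $R(1)=1$ and the displayed bounds. By the recurrence $\mathsf U_{j+1}(x)=2x\mathsf U_j(x)-\mathsf U_{j-1}(x)$, the absolute values of the coefficients of $\mathsf U_j$ sum to at most $(1+\sqrt2)^j$. Thus $\sum_j|\alpha_j|\le G/L^2$.
\end{proof}

The next bound is of the type proved by \citet{mourtada}; we include a short proof.

\begin{lemma}\label{lem:inverse}
Let $\phi_1,\dots,\phi_N$ be i.i.d.\ with $\|\phi_t\|\le1$ and $\EE\phi_t\phi_t^\top=\Sigma$. Then $\Lambda=\sum_t\phi_t\phi_t^\top$ satisfies $\EE(I+\Lambda)^{-1}\preceq(I+N\Sigma/2)^{-1}$.
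\end{lemma}
\begin{proof}
For any $v$, we have $v^\top(I+\Lambda)^{-1}v=\min_a\{\|a\|^2+\|v-\sum_ta_t\phi_t\|^2\}$. Take $a_t=\phi_t^\top x$ with $x=(2I+N\Sigma)^{-1}v$. Then $\EE\|a\|^2=Nx^\top\Sigma x$. The vector $v-\Lambda x$ has mean $2x$ and total variance at most $Nx^\top\Sigma x$. So the expected minimum is at most $4\|x\|^2+2Nx^\top\Sigma x=2v^\top(2I+N\Sigma)^{-1}v$.
\end{proof}

At a given stage, write $\Sigma=\Sigma_h$ and $\bar A=\EE A_1$. Since $0\prec\bar A\preceq I$, we have $0\preceq R(\bar A)\preceq I$. Independence of the blocks gives $\EE\hat R=\EE\hat R'=R(\bar A)$.

\begin{lemma}\label{lem:resid}
For every fixed $\phi\in\mathbb R^d$,
\[
\EE\,\phi^\top A_0\phi\le4\,\phi^\top(I+k\Sigma)^{-1}\phi,\qquad\EE\|R(\bar A)A_0\phi\|^2\le288\,d\,\phi^\top(I+kL\Sigma)^{-1}\phi .
\]
\end{lemma}
\begin{proof}
The first bound follows from Lemma~\ref{lem:inverse}, since the pilot has size $k_0=\lceil k/2\rceil$.

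For the second, we first work on the range of $\Sigma$. It contains every $\phi_t$ almost surely, so it is invariant under $A_0$ and $\bar A$. Lemma~\ref{lem:inverse} gives $\bar A^{-1}-I\succeq b\Sigma/2$. By Lemma~\ref{lem:poly} and $b\ge k/(8L)$, on this subspace
\begin{equation}\label{eq:Rbound}
R(\bar A)^2\preceq R(\bar A)\preceq L^{-2}(\bar A^{-1}-I)^{-1}\preceq\frac{16}{kL}\Sigma^{-1}.
\end{equation}
For $v$ in the subspace, $A_0v=v-\sum_ta_t\phi_t$, where $t$ ranges over the pilot and $a_t=\phi_t^\top A_0v$. Moreover $\sum_ta_t^2\le v^\top A_0v$. Let $A_0^{(t)}\succeq A_0$ be the pilot matrix computed without transition $t$; it is independent of $\phi_t$. By Cauchy--Schwarz, Lemma~\ref{lem:inverse} and $k_0\ge2$,
\[
\EE\Big\|\sum_ta_t\phi_t\Big\|^2_{\Sigma^{-1}}\le\sum_t\EE\big[v^\top A_0^{(t)}v\big]\,\EE\|\phi_t\|^2_{\Sigma^{-1}}\le\frac{2k_0d}{k_0-1}\|v\|^2_{\Sigma^{-1}}\le4d\|v\|^2_{\Sigma^{-1}}.
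\]
Hence $\EE\|A_0v\|^2_{\Sigma^{-1}}\le9d\|v\|^2_{\Sigma^{-1}}$. By \eqref{eq:Rbound}, $\EE\|R(\bar A)A_0v\|^2\le144d\|v\|^2_{\Sigma^{-1}}/(kL)$.

Now write a general $\phi$ as $x+v$, with $x=(I+kL\Sigma)^{-1}\phi$ and $v=kL\Sigma x$. As $\|R(\bar A)A_0\|\le1$,
\[
\EE\|R(\bar A)A_0\phi\|^2\le2\|x\|^2+288\,d\,kL\,x^\top\Sigma x\le288\,d\,x^\top(I+kL\Sigma)x,
\]
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ere}]
Fix any $\pi$, and condition on the pilot designs of all stages. This fixes $A_0,u,\zeta$ and $g_h$. By independence of $\hat R$ and $\hat R'$, the means of $\hat\omega$ and $\hat\Gamma$ are
\[
\omega=B^2\|R(\bar A)A_0\phi\|^2,\qquad\Gamma=\zeta+(\omega+u/L)/\zeta .
\]
We add a subscript $h$ to these functions of $z$ when needed. Since $A_0^2\preceq A_0$, we have $\omega\le u\le\zeta/16$. Therefore
\begin{equation}\label{eq:pen}
\sqrt\omega\le(\zeta+\omega/\zeta)/2\le\Gamma/2,\qquad\text{and}\qquad\Gamma\le5/8\ \text{ wherever }g_h=1.
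\end{equation}

\emph{Step 1: pessimism in the mean.}
Let $w=w_h(\hat V_{h+1})$. For every block $i$,
\begin{equation}\label{eq:ridge}
\hat w_i=(I-A_i)w+A_i\sum_{t\in\text{block }i}\phi_t\varepsilon_t .
\end{equation}
We have $\sum_{i\le j}A_{1:i-1}(I-A_i)=I-A_{1:j}$ and $\sum_j\alpha_j=1$. So, given $\hat V_{h+1}$ and the whole stage-$h$ design, the mean of $\hat w$ is
\[
(I-A_0)w+A_0(I-\hat R)w=(I-A_0\hat R)w.
\]
The matrix $\hat R$ is independent of $\hat V_{h+1}$, and $w_h(\cdot)$ is affine. Hence
\[
\tilde Q_h=g_h\big(\BB_h\tilde V_{h+1}-\iota_h\big),\qquad\iota_h=\Gamma_h+\phi^\top A_0R(\bar A)\,w_h(\tilde V_{h+1}).
\]
We show by backward induction that $\|\tilde V_h\|_\infty\le H-h+1$. If this holds at $h+1$, then $\|w_h(\tilde V_{h+1})\|\le B$, so $|\iota_h-\Gamma_h|\le\sqrt{\omega_h}$. By \eqref{eq:pen}, $\Gamma_h/2\le\iota_h\le3\Gamma_h/2$, and $0\le\iota_h\le1$ wherever $g_h=1$. As mean rewards lie in $[0,1]$, we get $|\tilde Q_h|\le H-h+1$, which closes the induction.

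Unrolling the identity $Q_h^\pi-\tilde Q_h=(1-g_h)Q^\pi_h+g_h\big(\iota_h+P_h(V^\pi_{h+1}-\tilde V_{h+1})\big)$ gives
\[
Z^\pi:=V_1^\pi(x_1)-\tilde V_1(x_1)=\EE_\pi\sum_h\big[(\chi_{h-1}-\chi_h)Q^\pi_h(z_h)+\chi_h\iota_h(z_h)\big].
\]
Consequently
\begin{equation}\label{eq:sandwich}
0\le\frac12\EE_\pi\sum_h\chi_h\Gamma_h(z_h)\le Z^\pi\le\EE_\pi\Big[H(1-\chi_H)+\frac32\sum_h\chi_h\Gamma_h(z_h)\Big].
\end{equation}
The average of $Z^\pi$ over pilot designs and contexts is $\Bias(\pi)$, which is therefore nonnegative.

\emph{Step 2: the second moment.}
Let $g_h(z)=1$, and define $\xi_h(z)=\hat Q_h(z)-\BB_h\hat V_{h+1}(z)$. By \eqref{eq:ridge},
\[
\xi_h(z)=\phi^\top A_0\sum_{t\in\text{block }0}\phi_t\varepsilon_t-\phi^\top A_0w+\phi^\top A_0\sum_j\alpha_j\sum_{i\le j}A_{1:i-1}\hat w_i-\hat\Gamma .
\]
Both $\|A_0\phi\|^2$ and $\sum_{t\in\text{block }0}(\phi^\top A_0\phi_t)^2$ are at most $u/B^2$. Also $\sum_{t\in\text{block }i}\|A_i\phi_t\|^2\le d$, so \eqref{eq:mink}, \eqref{eq:noise} and \eqref{eq:ridge} give $\nrm{\hat w_i}\le2\sqrt dS_{h+1}$. Using $\|A_{1:i-1}\|\le1$ and Lemma~\ref{lem:poly}, the first three terms have total $L_2$ norm at most
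\[
(1+\sqrt d+2G\sqrt d)\,S_{h+1}\sqrt u/B\le4GS_{h+1}\sqrt u/H.
\]
For the last term, $\|\hat R\|,\|\hat R'\|\le G$ implies $|\hat\omega|\le G^2u$. Thus
\begin{equation}\label{eq:xi}
\nrm{\xi_h(z)}\le\frac{4GS_{h+1}\sqrt u}{H}+\zeta+\frac{2G^2u}\zeta .
\end{equation}
Since $16u\le\zeta\le1/2$, the right side is at most $GS_{h+1}/H+G^2$. With \eqref{eq:mink}, this gives $S_h\le(1+G/H)S_{h+1}+2G^2$. Hence, for all $h$,
\[
S_h\le(1+G/H)^H(1+2HG^2)\le9HG^{H+2}.
\]
Substitute this back into \eqref{eq:xi}. We have $4\sqrt u\le\sqrt\zeta\le\sqrt\Gamma$, $\zeta\le\sqrt\Gamma$, and $u/\zeta\le\frac14\sqrt{u/\zeta}\le\frac14\sqrt{L\Gamma}$. Therefore
\[
\nrm{\xi_h(z)}\le11G^{H+3}\sqrt{L\,\Gamma_h(z)}.
\]
The first inequality in \eqref{eq:mink} now yields
\[
\nrm{\hat V_h(s)}\le\sum_a\pi_h(a\mid s)g_h(s,a)\Big[1+\int\nrm{\hat V_{h+1}(s')}P_h(ds'\mid s,a)+11G^{H+3}\sqrt{L\,\Gamma_h(s,a)}\Big].
\]
Unroll this recursion, and apply Cauchy--Schwarz and \eqref{eq:sandwich}:
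\[
\nrm{Y^\pi}\le H+11G^{H+3}\sqrt L\;\EE_\pi\sum_h\chi_h\sqrt{\Gamma_h(z_h)}\le H+11G^{H+3}\sqrt{2LHZ^\pi}.
\]
Squaring, and averaging over pilot designs and contexts, we obtain
\[
\EE(Y^\pi)^2\le2H^2+484HLG^{2H+6}\,\Bias(\pi).
\]
By the choice of $L$, $LG^{2H+6}\le e^{16H(L-1)}\le\sqrt{n/\ell}$. So the evaluator is mean-pessimistic with $M=484H\sqrt{n/\ell}$.

\emph{Step 3: the bias of $\pi^*$.}
If $g_h=0$, then $16u>1/2-\eta\ge1/4$. Hence $1-\chi_H\le64\sum_hu_h(z_h)$. Also $\Gamma\le\eta+16u+(\omega+u/L)/\eta$. Let $\EE$ now include the context, the pilot designs and a trajectory of $\pi^*$. Then \eqref{eq:sandwich} gives
\[
\Bias(\pi^*)\le\frac32H\eta+88H\sum_h\EE u_h+\frac3{2\eta}\sum_h\EE\big[\omega_h+u_h/L\big].
\]
Given the context, the trajectory is independent of the data. So Lemma~\ref{lem:resid} gives
\[
\sum_h\EE u_h\le4B^2\rho(k),\qquad\sum_h\EE\omega_h\le288B^2d\,\rho(kL).
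\]
In addition, $\omega_h\le u_h$ and $\rho(k)/L\le\rho(kL)$. With $B^2=dH^2$ we conclude that
\[
\Bias(\pi^*)\le\frac32H\eta+352\,dH^3\rho(k)+\frac{438\,dH^2}\eta\min\{\rho(k),d\rho(kL)\}.
\]
Theorem~\ref{thm:meta} now gives the first bound, because $M\ell/n=484H\sqrt{\ell/n}$.

Under \eqref{eq:kappa} we have $\rho(N)\le\kappa/N$, so the minimum above is at most $\kappa\min\{d,L\}/(kL)$. If the stated $\eta$ is below $1/4$, substituting it gives \eqref{eq:main}. Otherwise the middle term of \eqref{eq:main} is at least $H/4$, and the bound holds because $\Sub\le H$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

Take $\delta=1/e$, so that $\ell\le3m$. If $K<4H$ or $n<\ell$, both upper bounds follow from $\Sub\le H$. Otherwise $k\ge K/(2H)$ and $L\ge c_0\min\{K,\log(en/m)\}/H$, so $kL\ge c_0K_n/H^2$. Then \eqref{eq:main} gives
\[
\Rcov(\kappa)\le C_0\Bigg(H\sqrt{\frac mn}+\min\Bigg\{H^2\sqrt{\frac{d\kappa}K},\ dH^{5/2}\sqrt{\frac\kappa{K_n}}\Bigg\}+\frac{dH^4\kappa}K\Bigg).
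\]
The first upper bound follows because $1/K\le1/\sqrt{K_n}$. The second follows because $d\kappa/K\le\sqrt{d\kappa/K}$ whenever $d\kappa\le K$, while $\Sub\le H$ always.

Both lower bounds come from Theorem~\ref{thm:lower}(i). For the first, use $\min\{d,K/L_*\}\ge1$ and $KL_*\le(1+\log d)K_n$. For the second, use $\min\{d,K/L_*\}\ge\min\{d,K\}/L_*$ and $\kappa\ge1$. \qed

\end{document}
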